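# Discrete Beckmann Flows Are Dynamically Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete Beckmann transport model sends noise to the vertex at which a time-independent flow stops. Almost every trajectory does stop, and such flows are often pictured as descending an energy. We ask what the remaining trajectories can do. For every vocabulary size and noise scale, we show that any diffeomorphism of a closed connected manifold occurs, up to an arbitrarily small $C^1$ error, as a return map of the exact autonomous flow. This can be arranged by changing *any* distribution on sequences of large length $L$ by at most $2e^{-L/8}$ in total variation. The flow can therefore be chaotic, and need not be a gradient in any metric. The recurrence also affects the one-step map: arbitrarily many basins can share a boundary hypersurface, each with infinite perimeter, so the map is not of locally bounded variation.

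## 1 Introduction

Beckmann transport models (Lee et al., 2026) remove the time input from flow matching and learn the endpoint map $T$ of the resulting autonomous flow. Tang and Wang (2026) apply this to one-hot sequences. They show that almost every trajectory reaches a vertex, and describe $T$ as a partition of space into stationary basins. For a single token, they also give a Lyapunov function for the time-dependent field frozen at a fixed time.

It is natural to expect a Lyapunov function for the autonomous field as well. That field is a pointwise weighted average of gradients, and Sahraee-Ardakan et al. (2026) interpret it as a Riemannian gradient flow, up to a correction that vanishes in two asymptotic regimes. If a strict Lyapunov function existed, a bounded trajectory that stays away from the data could only accumulate on equilibria. Almost-everywhere theorems cannot decide this, because they discard exactly the trajectories that form the basin boundaries. We therefore ask: **which dynamics can the exact autonomous flow carry on its basin boundaries, and what do they do to the one-step map?**

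Our **main contributions** are:

1. **Universality.** Every smooth return map occurs up to a $C^1$-small error, for distributions exponentially close to any given one (Theorem 3.1).
2. **A mechanism.** Each candidate sequence infers its own interpolation time. Candidates at three different distances then interact non-reciprocally, and this is enough for universality (Proposition 3.3).
3. **Irregularity of the one-step map.** Any number of basins can interleave infinitely often along one hypersurface, so that $T\notin BV_{\rm loc}$ (Theorem 4.1).

Related work is discussed in App. A.

## 2 Preliminaries

**Sequences and the autonomous field.** Let $V\ge2$, $d=VL$ and $M_1=\{e_1,\dots,e_V\}^L\subset\mathbb R^d$. Draw $x_0\sim\mu_0=\mathcal N(0,\sigma^2I_d)$ and $x_1\sim\mu_1=\sum_{y\in M_1}p_y\delta_y$ independently. Put $I_t=(1-t)x_0+tx_1$ with $t$ uniform on $[0,1]$. The autonomous field is $b(x)=\mathbb E[\dot I_t\mid I_t=x]=j(x)/\nu(x)$, where $\nu$ is the occupation density and $j$ is the current.

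**Closed form.** Substituting $v=1/(1-t)$ gives
$$j(x)=\sum_yp_y(y-x)\int_1^\infty v^{d-1}\mu_0\big(y+v(x-y)\big)\,dv .$$
Other monotone schedules give the same current. Write $\delta=L-|x|^2$ and $D_y=|x-y|^2$, so that $|y+v(x-y)|^2=L-v\delta+v(v-1)D_y$. Off the support of $\mu_1$, the field $b$ has the same oriented orbits as
$$\dot x=\sum_yP_y(x)\,y-x,\qquad P_y\propto p_yG(\delta,D_y),\qquad G(\delta,D)=\int_1^\infty v^{d-1}e^{\frac{v\delta-v(v-1)D}{2\sigma^2}}dv, \tag{1}$$
where $\sum_yP_y=1$. We work with (1), call its time $s$, and call $P_y$ the *weight* of $y$.

**The one-step map.** Lebesgue-almost every trajectory converges to a point $T(x)$ in the support of $\mu_1$, and $T_\#\mu_0=\mu_1$ (Lee et al., 2026, Proposition 1). The basin of $y$ is $\Omega_y=T^{-1}(y)$.

## 3 Recurrence in Autonomous Flows on the Simplex

### 3.1 Universality of the Autonomous Flow

Fix a smooth diffeomorphism $\varphi$ of a closed connected manifold, and a $C^1$-open neighborhood $\mathcal U$ of $\varphi$.

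**Theorem 3.1 (Universality).** *Fix $V\ge2$ and $\sigma>0$. For all large $L$ and every distribution $\mu$ on $M_1$, there is $\mu_1$ with $\mathrm{TV}(\mu,\mu_1)\le2e^{-L/8}$ whose autonomous flow has the following properties.*

- *(i) **Wall:** there is a forward-invariant $C^1$ hypersurface $\mathcal W$ at positive distance from $M_1$.*
- *(ii) **Attractor in the wall:** there is a compact invariant $C^1$ manifold $\Sigma\subset\mathcal W$, normally hyperbolic in $\mathbb R^d$, which attracts a neighborhood of itself in $\mathcal W$.*
- *(iii) **Prescribed dynamics:** the flow on $\Sigma$ has a global cross-section whose return map is $C^1$-conjugate to a member of $\mathcal U$.*

The proof is in App. C.3–C.5. By normal hyperbolicity, an invariant manifold satisfying (iii) survives small changes of $\mu_1$. It therefore occurs for an open set of distributions, including some of full support.

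**Corollary 3.2 (No energy).** *For large $L$, every distribution is within $2e^{-L/8}$ of one whose autonomous flow has infinitely many periodic orbits and a compact invariant set of positive topological entropy. For this distribution, no function decreases strictly along all nonconstant trajectories, and $b$ is not a gradient in any Riemannian metric.*

*Proof.* Let $\varphi$ be a hyperbolic automorphism of the 2-torus. By structural stability, all maps in a small $\mathcal U$ are topologically conjugate to $\varphi$. No function decreases strictly around a periodic orbit. ∎

### 3.2 The Source of Recurrence

Let $A$ and $B$ be the means of $v/\sigma^2$ and $v(v-1)/\sigma^2$ under the normalized integrand of $G(\delta,D)$. Then
$$\partial_D\log G=-\tfrac12B,\qquad \nabla_x\log G(\delta,D_y)=B\,(y-x)-A\,x. \tag{2}$$
When the time is given, $A$ and $B$ are the same for every $y$. In the autonomous flow they depend on $D_y$.

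We place $x$ near a tie between two groups of sequences, and add competitors at two larger distances, with weights of order $1/L$. As $L\to\infty$, the motion along the tie reduces to
$$(\dot\tau,\dot z)=\sum_{i=1}^2\int(f_i,u)\,e^{\beta_iu\cdot z-\zeta_i\tau}\,q_i(du)-(\tau,z),\qquad(\tau,z)\in\mathbb R\times\mathbb R^k. \tag{3}$$
The distances determine $f_i,\beta_i,\zeta_i$, and the measures $q_i$ are free.

Say that a vector field *realizes* $\mathcal U$ if it has a compact, connected, normally attracting invariant manifold on which:

- $(z_1,z_2)\neq0$, and its polar angle $\vartheta$ satisfies $\dot\vartheta>0$;
- the return map to $\{\vartheta=0\}$ is $C^1$-conjugate to a member of $\mathcal U$.

**Proposition 3.3 (Two levels of competitors suffice).** *Let $f_i,\beta_i,\zeta_i>0$ satisfy $\zeta_1/(\beta_1f_1)\ne\zeta_2/(\beta_2f_2)$. There is $k$ such that, for every $r>0$, some finitely supported positive measures $q_1,q_2$ on $\{|u|\le r\}$ make (3) realize $\mathcal U$. The tangential exponential rates can be taken smaller than $1/4$ in absolute value.*

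The proof is in App. C.1–C.2.

## 4 The One-Step Map Near the Wall

The wall has measure zero. However, a trajectory that starts near it follows the recurrent motion for a long time, and its phase on departure can decide the output.

**Theorem 4.1 (Interleaved basins).** *Fix also $J\ge3$. For large $L$, the distribution in Theorem 3.1 can be chosen with distinct data sequences $y_1,\dots,y_J$ such that:*

- *(i) **Common boundary:** $\mathcal W\subset\partial\Omega_{y_1}\cap\dots\cap\partial\Omega_{y_J}$.*
- *(ii) **Infinite perimeter:** each $\Omega_{y_\ell}$ has infinite perimeter in every open ball that meets $\mathcal W$.*

*In particular, no modification of $T$ on a null set has locally bounded variation.*

The proof is in App. C.6. By lower semicontinuity of total variation, any smooth maps $T_n\to T$ in $L^1(\mu_0)$ satisfy $\mathbb E_{\mu_0}\|\nabla T_n\|\to\infty$. Discontinuity alone does not force this. The quadratic optimal transport map to the same target has finitely many polyhedral cells, and its mollifications keep this expectation bounded.

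## 5 Conclusion

Removing the time input preserves exact transport but can destroy all gradient structure. Arbitrary recurrent dynamics appear on basin boundaries, and they make the one-step map irregular. Both effects occur exponentially close to every data distribution.

These results concern the exact field, and the threshold on $L$ is not explicit. The sequences involved have exponentially small probability, so we make no claim about typical samples of trained networks. Whether a basin boundary can have Hausdorff dimension greater than $d-1$ remains open.

## Appendix A. Related Work

### A.1 Autonomous Flows and Their Basins

Lee et al. (2026), Tang and Wang (2026) and Lin et al. (2026) prove convergence for almost every initial point. Our results are consistent with those theorems and describe the exceptional set.

The energy picture goes back to Equilibrium Matching (Wang and Du, 2025). Sahraee-Ardakan et al. (2026) split the autonomous field into a preconditioned gradient, a radial drift and a covariance correction. Corollary 3.2 does not contradict their asymptotics, but shows that no choice of energy and metric makes the gradient description exact in general.

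For time-dependent flow matching, Pierret et al. (2026) prove that the cells are open and simply connected, and exhibit non-convex cells with curved boundaries. We know of no earlier example of a periodic orbit, or of a basin of infinite perimeter, for the exact autonomous flow matching field.

### A.2 Realization of Dynamics

Placing prescribed dynamics on an attracting invariant manifold is a method of Smale (1976), developed for neural networks and other dissipative systems by Vakulenko (2000). We take the use of Nash's embedding theorem from Tao (2017). Kennedy and Yorke (1991) obtain common basin boundaries from an unstable manifold that meets several basins, which is the idea behind App. C.6. The difficulty here is that the kernel, the prior and the vertices are all fixed, and only the nonnegative probabilities $p_y$ can be chosen.

## Appendix B. Background on Invariant Manifolds

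We call a compact invariant manifold *normally attracting* if its normal directions contract at an exponential rate exceeding twice the absolute value of every tangential rate. For a smooth field, such a manifold is $C^2$. We use three standard facts.

**(P1) Persistence** (Hirsch et al., 1977; Bates et al., 1998). Let a smooth field on a Hilbert space have a compact connected normally attracting manifold. Every field sufficiently $C^1$-close to it on a fixed neighborhood has a $C^1$-close normally attracting invariant manifold, which attracts a neighborhood. Return maps to a transverse section are then $C^1$-close. Hence realizing $\mathcal U$ survives $C^1$-small perturbations of a smooth field.

**(P2) Slow manifolds** (Fenichel, 1979). Consider a smooth system $\dot\phi=\lambda S_0(\phi,z)+S_1(\phi,z)$, $\dot z=S_2(\phi,z)$ with $\phi$ scalar. Suppose $S_0=0$ and $\partial_\phi S_0<0$ on a smooth graph over a closed ball. For large $\lambda$ there is a locally invariant graph, attracting at a rate of order $\lambda$, which converges to the given graph in $C^2$ as $\lambda\to\infty$.

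**(P3) Center manifolds** (Hirsch et al., 1977, §5). Consider $(\dot W,\dot Y)=(aW,0)+N(W,Y)$, with $W$ scalar and $a>0$. If $\|N\|_{C^1}$ is small, the points whose forward orbit has bounded $W$ form an invariant $C^1$ graph $W=h(Y)$, and $\|h\|_{C^1}\to0$ as $\|N\|_{C^1}\to0$. The bounds do not depend on the dimension of $Y$.

## Appendix C. Theoretical Results

App. C.1–C.2 treat the limit system (3). App. C.3–C.5 derive that system from a distribution on sequences. App. C.6 follows the trajectories that leave the wall.

### C.1 Gradient Fields with One Radial Term

**Lemma C.1.** *There are $k$ and a smooth $\Phi:\mathbb R^k\to\mathbb R$ such that $\nabla\Phi(z)-6z_2z$ realizes $\mathcal U$.*

*Proof.* Let $S$ be the mapping torus of $\varphi$, with angle $\theta\in\mathbb R/2\pi\mathbb Z$ and suspension field $F$, so that $d\theta(F)=1$. Choose a smooth positive semidefinite form $\mathfrak g$ on $S$ with kernel $\mathbb RF$.

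By Nash's theorem, $(S,d\theta^2+\mathfrak g)$ has a smooth isometric embedding $\iota_0$ in a Euclidean space. Wrapping each coordinate isometrically onto a large circle, we may assume that $|\iota_0|$ is constant. Embed $S$ in $\mathbb R^k$ by
$$z=(\cos\theta,\ \sin\theta,\ 1+\cos\theta,\ \sin\theta,\ \iota_0).$$
The induced metric is $3\,d\theta^2+\mathfrak g$, so the one-form dual to $F$ is $3\,d\theta$. On $S$ we also have $z\cdot dz=-\sin\theta\,d\theta$. The field $U=\nabla(3z_1z_2)-6z_2z$ therefore satisfies, on $S$,
$$U\cdot dz=(3\cos2\theta+6\sin^2\theta)\,d\theta=3\,d\theta .$$
Thus the tangential part of $U$ is $F$.

Let $\pi$ be the nearest-point projection onto $S$. Near $S$, put
$$\Phi(z)=3z_1z_2-U(\pi z)\cdot(z-\pi z)-\tfrac M2|z-\pi z|^2,$$
and extend $\Phi$ smoothly. On $S$, the gradient of the second term cancels the normal part of $U$. Hence $S$ is invariant and carries $F$. For large $M$ it is normally attracting. ∎

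### C.2 Proof of Proposition 3.3

**Step 1: Rescaling.** Take $k$ from Lemma C.1. Put $\kappa=\zeta_2/\zeta_1$ and $\gamma=\beta_1f_1/(\beta_2f_2)$, so that $\gamma\kappa\ne1$. Given positive measures $\rho_i$, let $Z_i(z)=\int e^{\omega\cdot z}\rho_i(d\omega)$. Let $q_i$ be $\lambda e^{\zeta_i\lambda}/f_i$ times the image of $\rho_i$ under $\omega\mapsto\beta_i^{-1}\sqrt{\beta_1f_1/\lambda}\;\omega$.

Write $\tau=\lambda+\phi/\zeta_1$, and measure $z$ in units of $\sqrt{\lambda/(\beta_1f_1)}$. Then (3) becomes
$$\dot\phi=\lambda\zeta_1\big(Z_1e^{-\phi}+Z_2e^{-\kappa\phi}-1\big)-\phi,\qquad \dot z=e^{-\phi}\nabla Z_1+\gamma e^{-\kappa\phi}\nabla Z_2-z .$$
The bracket has a unique zero $\phi_0(z)$, and its $\phi$-derivative is negative. The *reduced field* is $\dot z$ evaluated at $\phi_0(z)$.

**Step 2: Available transforms.** For $a>0$ and $\omega\sim\mathcal N(0,aI)$,
$$\mathbb E\,e^{\omega\cdot z+i\xi\cdot\omega}=e^{a|z|^2/2}\,e^{ia\xi\cdot z}\,e^{-a|\xi|^2/2}.$$
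So for every real trigonometric polynomial $H$, the function $e^{a|z|^2/2}H(z)$ is the Laplace transform of a bounded real density against $\mathcal N(0,aI)$. Adding a large constant to $H$ makes this density positive. For such an $H$, any real trigonometric polynomial $Q$, and small $\epsilon>0$, positive measures thus give
$$Z_1=e^{|z|^2/2}(1+\epsilon Q),\qquad Z_2=\epsilon\,e^{\kappa|z|^2/2}H .$$

**Step 3: The reduced field.** Work on a closed ball whose interior contains the manifold of Lemma C.1. There $\phi_0=|z|^2/2+O(\epsilon)$ and $Z_1e^{-\phi_0}=1-\epsilon H+O(\epsilon^2)$, with all derivatives. Up to $O(\epsilon^2)$, the reduced field is
$$(1-\epsilon H)(z+\epsilon\nabla Q)+\gamma\epsilon(\nabla H+\kappa Hz)-z,$$
which equals
$$\epsilon\big[\nabla(Q+\gamma H)+(\gamma\kappa-1)Hz\big]+O(\epsilon^2).$$

Choose $H=H_0+C$, where $H_0$ approximates $-6z_2/(\gamma\kappa-1)$ in $C^2$ and $C$ ensures positivity. Then let $Q$ approximate $\Phi-\gamma H-(\gamma\kappa-1)C|z|^2/2$ in $C^2$. The square bracket is now $C^1$-close to $\nabla\Phi-6z_2z$. By (P1), for small $\epsilon$ the reduced field realizes $\mathcal U$, with tangential rates $O(\epsilon)$.

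**Step 4: Returning to (3).** Fix such an $\epsilon$. Replace the $\rho_i$ by finitely supported positive measures whose transforms are sufficiently $C^2$-close on the ball. Then take $\lambda$ large. By (P2) and (P1), system (3) realizes $\mathcal U$ with the stated rates. The supports of the $q_i$ shrink to $0$ as $\lambda\to\infty$. ∎

### C.3 Kernel Estimates

The functions $A$ and $B$ increase in $\delta$ and decrease in $D$, because increasing functions of $v$ have nonnegative covariance.

Put $c_0=2V\sigma^2$. For $0<\bar D<\bar\delta+c_0$, let $v(\bar\delta,\bar D)>1$ be the solution of
$$c_0/v+\bar\delta-(2v-1)\bar D=0, \tag{4}$$
and put $\beta(\bar\delta,\bar D)=v(v-1)/\sigma^2$. This $v$ is the interior maximizer of the strictly concave phase in $G(L\bar\delta,L\bar D)$. Laplace's method gives, uniformly on compact sets,
$$A(L\bar\delta,L\bar D)=v/\sigma^2+O(1/L),\qquad B(L\bar\delta,L\bar D)=\beta+O(1/L). \tag{5}$$

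We have $\beta(0,f)\sim V/f$ as $f\downarrow0$, and $v(\eta,\eta)\to\infty$ as $\eta\downarrow0$. With $D_*=\min(c_0/2,1/4)$, we can therefore fix $\eta\le1/20$ such that
$$7\eta<D_*,\qquad\tfrac12\int_{7\eta}^{D_*}\beta(0,f)\,df>3,\qquad v(\eta,\eta)\ge1+2c_0. \tag{6}$$
For $i=0,1,2$, set
$$f_i=i\eta,\quad v_i=v(\eta,\eta+f_i),\quad\beta_i=\beta(\eta,\eta+f_i),\quad\zeta_i=\frac{v_0-v_i}{2\sigma^2}-\beta_if_i .$$

**Lemma C.2 (Non-reciprocity).** *For $i=1,2$, these constants satisfy the hypotheses of Proposition 3.3.*

*Proof.* Equation (4) gives $v_0>v_1>v_2>1$, $c_0=2\eta v_0(v_0-1)$, and
$$f_i=\frac{2\eta(v_0-v_i)(v_0+v_i-1)}{v_i(2v_i-1)}.$$
Consequently
$$1+\frac{\zeta_i}{\beta_if_i}=\frac{2v_i-1}{4\eta(v_i-1)(v_0+v_i-1)} .$$
The right side is strictly decreasing in $v_i$, so the two ratios differ. It exceeds $1/(4\eta v_0)=(v_0-1)/(2c_0)\ge1$, so $\zeta_i>0$. ∎

Fix $k,q_1,q_2$ from Proposition 3.3, with $r\le1$ small in terms of $k$ and $\eta$. We will next fix $R$, then $W_0$ and $K\ge J$, and finally let $L\to\infty$. Unless stated otherwise, constants may depend on everything except $L$ and $\mu$.

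### C.4 The Data Distribution

**Making room.** By Hoeffding's inequality, a Hamming ball of radius $L/4$ with a uniformly random center has expected $\mu$-mass at most $e^{-L/8}$. Choose a center whose ball has at most this mass. Relabel the symbols at each position so that the center is the all-1 sequence; this is an isometry preserving $\mu_0$. Let $\mu'$ be $\mu$ conditioned on the complement of the ball. We call its sequences the *background*.

**Positions.** Reserve three disjoint sets of positions:

- the *pointer*, positions $1,\dots,K$;
- the *switch* $S$, with $|S|=\lfloor2\eta L\rfloor$;
- $k+1$ *payload blocks*, each of size $n=\lfloor L/(2k+2)\rfloor$.

Let $\Delta_\ell$ be the unit vector $(e_2-e_1)/\sqrt2$ at position $\ell$. Let $E$ and $E_a$ be the normalized sums of the $\Delta_\ell$ over the switch and over block $a$. Let $E_\tau$ be the normalized sum of the $E_a$. Identify its orthogonal complement in their span with $\mathbb R^k$.

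**Central sequences.** The sequence $y_{-,\ell}$ has symbol 2 at pointer position $\ell$ and symbol 1 elsewhere. The sequence $y_{+,\ell}$ also has symbol 2 throughout the switch. These $2K$ sequences have *level* $0$. If $x^*$ is their mean, then
$$y_{\pm,\ell}-x^*=\pm\sqrt{|S|/2}\;E+\pi_\ell,$$
where the $\pi_\ell$ are supported on the pointer. The $\pi_\ell$ have mean zero and norm at most $\sqrt2$, and their covariance $\Gamma$ has operator norm $2/K$.

**Clouds.** For each atom $u$ of $q_i$, choose integers $0\le n_a\le n$ with
$$\sqrt{2/n}\,\sum_an_aE_a=\sqrt L\,(f_iE_\tau+u)+O(L^{-1/2}).$$
This is possible for small $r$, since $u=0$ gives $n_a=f_in+O(1)$. In all cases $\sum_an_a=f_iL/2+O(1)$.

Let $\chi_\ell=(\cos\frac{2\pi\ell}J,\sin\frac{2\pi\ell}J,0,\dots,0)\in\mathbb R^k$ for $\ell\le J$, and $\chi_\ell=0$ otherwise. (For Theorem 3.1 alone, take $J=3$.) The *cloud* $(i,u)$, of level $i$, is the law of the following sequence. Choose a uniform sign, and choose $\ell$ with probability $(1+\chi_\ell\cdot u)/K$. Starting from $y_{\pm,\ell}$, change a uniformly random $n_a$-subset of each block $a$ to symbol 2. All these choices are independent.

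**Probabilities.** All sequences of one cloud are equidistant from $x^*$, so they share a kernel value $G_{i,u}$ there. The central sequences likewise share a value $G_0$. Give each central sequence mass $1/(2K)$, and give cloud $(i,u)$ total mass $q_i(\{u\})G_0/(LG_{i,u})$. Normalize to a probability $\mu^\star$, and set
$$\mu_1=(1-e^{-L})\mu'+e^{-L}\mu^\star .$$
Then $\mathrm{TV}(\mu,\mu_1)\le2e^{-L/8}$.

**The background is negligible.** Let $\mathcal R$ consist of the points
$$x=x^*+w\sqrt{|S|/2}\;E+\pi+Y'/\sqrt L,\qquad|w|\le1,\quad|\pi|\le2,\quad|Y'|\le R+1,$$
where $\pi$ is supported on the pointer, and $Y'\perp E$ vanishes on the pointer. On $\mathcal R$, a sequence of sign $\pm$ and level $i$ satisfies
$$\delta=\eta(1-w^2)L+O(1),\qquad D_y=\big(\eta(1\mp w)^2+f_i\big)L+O(1). \tag{7}$$
In particular $D_y\le7\eta L$.

A background sequence has at least $L/4-2\eta L-K$ symbols other than 1 outside the switch and pointer. It therefore has $D_y\ge L/4$. By (2), (5), (6) and monotonicity, its kernel is at most $e^{-3L}$ times that of any sequence of $\mu^\star$. Hence the background has total weight at most $e^{-2L}$ on $\mathcal R$.

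### C.5 The Flow Near the Tie

Write $x=x^*+X/\sqrt L$ and $X=WE+Y$ with $Y\perp E$. The vector $\hat x=x^*/\sqrt L$ is orthogonal to $E$ and to $\mathbb R^k$. It satisfies $|\hat x|=1+O(1/L)$ and $\hat x\cdot E_\tau=-\frac12+O(1/L)$. So
$$\hat x=-\tfrac12E_\tau+\tfrac{\sqrt3}2E'+O(1/L)$$
for a unit vector $E'$ orthogonal to $E$, $E_\tau$ and $\mathbb R^k$.

Embed $E^\perp$ isometrically in the fixed Hilbert space $\mathbb R\times\mathbb R^k\times\ell^2$, with coordinates $Y=(\tau,z,\psi)$, where $\tau=Y\cdot E_\tau$ and $\psi_1=Y\cdot E'$. Define
$$F_W(Y)=\sum_{i=1}^2\frac{\cosh(\beta_i\sqrt\eta\,W)}{\cosh(\beta_0\sqrt\eta\,W)}\;e^{\frac{\sqrt3(v_0-v_i)}{2\sigma^2}\psi_1}\int(f_i,u,0)\,e^{\beta_iu\cdot z-\zeta_i\tau}q_i(du)-Y .$$
This field depends on neither $K$ nor $L$.

**Lemma C.3 (Local limit).** *On $|X|\le R$, with errors measured in $C^1$ using Euclidean and operator norms,*
$$\dot W=L\big[\sqrt\eta\tanh(\beta_0\sqrt\eta\,W)+O(L^{-1/2})\big],\qquad\dot Y=F_W(Y)+\beta_0\Gamma Y+O(L^{-1/2}).$$

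*Proof.* With $\hat y=(y-x^*)/\sqrt L$, equation (1) reads $\dot X=L\sum_yP_y\hat y-X$. For background sequences, $A$ and $B$ are bounded by monotonicity. By (2), their contribution is exponentially small in $C^1$.

For a sequence of level $i$, (2), (5) and (7) give $\nabla_X\log G=\beta_i\hat y-v_i\hat x/\sigma^2+O(1/L)$. Integrating from $X=0$,
$$\frac{G|_x}{G|_{x^*}}=\exp\Big(\beta_i\,\hat y\cdot X-\frac{v_i}{\sigma^2}\,\hat x\cdot X+O(1/L)\Big), \tag{8}$$
with the error in $C^1$. Use the masses before normalization, and divide all kernels by $G_0e^{-v_0\hat x\cdot X/\sigma^2}$. The normalizing sum is then $\cosh(\beta_0\sqrt\eta\,W)+O(1/L)$, and the clouds have weight $O(1/L)$. The central sequences give the stated formula for $\dot W$.

By (8), $P_{y_{+,\ell}}+P_{y_{-,\ell}}=K^{-1}\big(1+\beta_0\pi_\ell\cdot X/\sqrt L\big)+O(1/L)$. The central sequences therefore contribute $\beta_0\Gamma Y+O(L^{-1/2})$ to $\dot Y$.

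In cloud $(i,u)$ we have
$$\hat y=\pm\sqrt\eta\,E+f_iE_\tau+u+\xi+O(L^{-1/2}),$$
where $\xi$ is the centered payload fluctuation. It is bounded. Its covariance has norm at most $2/L$, because the indicator vector of a uniform subset of fixed size has covariance norm at most $1$.

Hence $\mathbb E|\xi\cdot e|=O(L^{-1/2})$ uniformly over unit vectors $e$. Test the cloud average and its derivative against unit vectors. The variable $\xi$ then enters only through its inner products with those vectors and with $X$. Replacing $\xi$ by $0$ thus costs $O(L^{-1/2})$ in $C^1$. After this replacement, (8) and the formula for $\hat x$ give the sum in $F_W$. ∎

**Proof of Theorem 3.1.**

**Step 1: The limit field.** Under $F_0$ we have $\dot\psi=-\psi$, and the restriction to $\psi=0$ is (3). The tangential rates are below $1/4$, so $F_0$ realizes $\mathcal U$.

In the coordinates $(\tau,z,\psi_1)$, take a small compact neighborhood of the attracting manifold, with a smooth boundary that $F_0$ crosses strictly inward. Let $\mathcal N$ be its product with the unit ball in the remaining coordinates. We may assume that $|(z_1,z_2)|$ and $\dot\vartheta$ have positive lower bounds on $\mathcal N$. Fix $R$ with $\mathcal N\subset\{|Y|\le R-2\}$.

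Take $W_0\le1$ small and $K$ large, recalling that $\|\Gamma\|=2/K$. By Lemma C.3, for large $L$ the inward crossing and the lower bound on $\dot\vartheta$ hold for the true flow on
$$\mathcal B=\{|W|\le W_0,\ Y\in\mathcal N\}.$$
Trajectories can leave $\mathcal B$ only through $W=\pm W_0$, and they do so transversally.

**Step 2: The wall.** Use the variable $\tilde W=L^{1/4}W$ and the time $Ls$. On $\{|\tilde W|\le2,\ |Y|\le R-1\}$, the field is $(\beta_0\eta\tilde W,0)+o(1)$ in $C^1$. Cut off the error, leaving it unchanged on $\{|\tilde W|\le1,\ |Y|\le R-2\}$, and apply (P3). This gives a graph $W=h(Y)$ with $\|h\|_{C^1}=o(L^{-1/4})$.

Let $\mathcal W$ be the part of the graph over the interior of $\mathcal N$. It is forward invariant and lies within $o(1)$ of $x^*$, which proves (i).

Points of $\mathcal B$ off the graph reach $|W|\ge L^{-1/4}$, where $|W|$ increases at a rate bounded below. Thus every point above the graph leaves $\mathcal B$ through $W=W_0$.

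**Step 3: Dynamics in the wall.** In the coordinate $Y$, the field on $\mathcal W$ is $F_0+\beta_0\Gamma Y+o(1)$ in $C^1$. Extend the perturbation of $F_0$ to the Hilbert space by precomposing it with the projection onto $E^\perp$. For large $K$ and then large $L$, (P1) shows that the perturbed field realizes $\mathcal U$.

The added coordinates decay like $e^{-s}$, so the compact invariant manifold lies in $E^\perp$. Its lift to $\mathcal W$ is $\Sigma$. The direction normal to $\mathcal W$ expands at rate $(\beta_0\eta+o(1))L$, while all rates within $\mathcal W$ are $O(1)$. This proves (ii) and (iii). ∎

### C.6 Leaving the Wall

For distinct pointer positions, define the *gap*
$$g_{\ell\ell'}=L\,x\cdot(y_{+,\ell}-y_{+,\ell'}).$$
Let $P(\ell)$ be the total weight of the sequences of $\mu^\star$ with pointer $\ell$. On $\mathcal R$, equations (1) and (2) give
$$\dot g_{\ell\ell'}=2L\big(P(\ell)-P(\ell')\big)-g_{\ell\ell'}+O(Le^{-2L}),\qquad\frac{P_{y_{\pm,\ell}}}{P_{y_{\pm,\ell'}}}=e^{\bar B_\pm g_{\ell\ell'}/L}. \tag{9}$$
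Here $\bar B_\pm$ is the average of $B(\delta,\cdot)$ between the two squared distances.

**Lemma C.4 (The leader at departure wins).** *Fix $g_0>0$. For large $L$, consider a trajectory starting in $\mathcal B$ with $W=W_0$ and $g_{\ell\ell'}>g_0$ for all $\ell'\ne\ell$. It cannot converge to any data sequence other than $y_{+,\ell}$.*

*Proof.* Since $\beta(0,f)\sim V/f$, we can fix $\varepsilon\in(0,1)$ so small that, for $i=1,2$,
$$\beta(0,\eta\varepsilon^2)>3K,\qquad\int_0^{f_i}\big[\beta(0,\eta\varepsilon^2+f)-\beta(\eta,\eta+f)\big]df>1. \tag{10}$$

**Step 1: The clouds switch off.** Let $\omega$ be the total weight of the noncentral sequences. We claim that
$$L\omega\le Ce^{-cLw}\quad\text{on }\mathcal R\cap\{w\ge0\}. \tag{11}$$
The background satisfies this bound. For a cloud, compare its kernel with those of the $y_{+,\ell'}$. When $w\le1-\varepsilon$, (2), (5) and (7) bound its weight by
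$$\frac CL\exp\Big(-\frac L2\int_0^{f_i}\big[\beta\big(\eta(1-w^2),\eta(1-w)^2+f\big)-\beta(\eta,\eta+f)\big]df\Big).$$

Passing from $0$ to $w$ increases the left side of (4) by
$$\eta w\big[(2v-1)(2-w)-w\big]\ge2\eta w(v-1).$$
That left side is decreasing and uniformly Lipschitz in $v\ge1$, and its root at $w=0$ is at least $v_2>1$. So the root, and with it $\beta$, increases by at least $cw$. This proves (11) for $w\le1-\varepsilon$. For $w\ge1-\varepsilon$, monotonicity of $B$ and (10) bound the weight by $CL^{-1}e^{-L/2}$.

**Step 2: The switch commits.** Every vertex has $w$-coordinate in $[-1,1]$, so $w\le1$ is preserved. On $\mathcal R$ we have $D_{y_{-,\ell'}}-D_{y_{+,\ell'}}=2|S|w$, and $B$ is bounded below between these values. While the trajectory is in $\mathcal R\cap\{w\ge0\}$, therefore,
$$\dot w\ge\tanh(cLw)-w-O(1/L).$$
Initially $w\ge c'/L$. By concavity, the right side exceeds a constant $c_1>0$ on $[c'/L,1-\varepsilon]$. Thus $w(s)\ge\min(c_1s,1-\varepsilon)$. With (11), this gives
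$$\int_0^se^{-(s-s')}L\omega(s')\,ds'=O(1/L)\quad\text{uniformly in }s. \tag{12}$$

Central sequences contribute nothing to $Y'$, so $|\dot Y'+Y'|\le CL\omega$, and hence $|Y'|\le R+O(1/L)$. Also $|\dot\pi+\pi|\le\sqrt2+o(1)$. The trajectory therefore never leaves $\mathcal R$.

**Step 3: The pointer keeps its lead.** While $g_{\ell\ell'}\ge0$, the central contribution to (9) is nonnegative. By (12), $g_{\ell\ell'}(s)\ge g_0e^{-s}-O(1/L)$. All these gaps thus exceed $g_1=\frac12g_0e^{-1/c_1}$ up to time $1/c_1$.

After that time, $w\ge1-\varepsilon$, $L\omega=o(1)$, and $\bar B_+\ge3K$ by (10). Suppose some gap later falls to $g_1$, and consider the first such time. Then $y_{+,\ell}$ has the largest central weight, which is at least $1/(3K)$. By (9),
$$\dot g_{\ell\ell'}\ge\frac{2L}{3K}\big(1-e^{-3Kg_1/L}\big)-g_1-o(1)=g_1-o(1)>0,$$
a contradiction.

The only data sequences in $\mathcal R$ are central. Among them, only $y_{+,\ell}$ has $w>0$ and all gaps $g_{\ell\ell'}$ positive. ∎

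**Proof of Theorem 4.1.**

**Step 1: The pointer tracks the angle.** In $\mathcal B$ the gaps are $O(\sqrt L)$. By (9), the central sequences contribute $(2\beta_0/K+o(1))g_{\ell\ell'}$ to $\dot g_{\ell\ell'}$.

By (8), pointer $\ell$ carries a fraction $(1+\chi_\ell\cdot u)/K+o(1)$ of the weight $P_{i,u}$ of cloud $(i,u)$. The proof of Lemma C.3 also gives $L\sum_{i,u}P_{i,u}\,u=\dot z+z+o(1)$. The clouds therefore contribute
$$\tfrac2K(\chi_\ell-\chi_{\ell'})\cdot(\dot z+z)+o(1).$$
Consequently $e=\frac K2g_{\ell\ell'}-(\chi_\ell-\chi_{\ell'})\cdot z$ satisfies
$$\dot e=-(1-a_s)\,e+a_s(\chi_\ell-\chi_{\ell'})\cdot z+o(1),\qquad0\le a_s\le3\beta_0/K .$$
Take $K\ge12\beta_0$. Initially $e=O(\sqrt L)$, so after time $\log L$ in $\mathcal B$ we have $|e|\le8\beta_0R/K+o(1)$.

There is $c_J>0$, independent of $K$, such that $(\chi_\ell-\chi_{\ell'})\cdot z\ge c_J$ on $\mathcal N$ whenever $\ell\le J$, $\ell'\ne\ell$ and $\vartheta=2\pi\ell/J$. Take $K>32\beta_0R/c_J$ and put $g_0=c_J/K$. A trajectory that has spent time at least $\log L$ in $\mathcal B$ and has angle $2\pi\ell/J$ then satisfies $g_{\ell\ell'}>g_0$ for all $\ell'\ne\ell$.

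**Step 2: Every departure angle occurs.** For $\ell\le J$, put $y_\ell=y_{+,\ell}$. Let $O_\ell$ be the set of interior points of $\mathcal B$ that leave through $W=W_0$ with all $g_{\ell\ell'}>g_0$. It is open because the exit is transversal. By Lemma C.4, $T=y_\ell$ wherever $T$ is defined on $O_\ell$, hence almost everywhere on $O_\ell$.

Fix $x\in\mathcal W$. For small $t>0$, the trajectory of $x+tE$ leaves through $W=W_0$. Its exit time is continuous in $t$ and tends to infinity as $t\downarrow0$. Since $\dot\vartheta$ is bounded below, the lifted exit angle also is continuous and tends to infinity.

The exit angle therefore equals $2\pi\ell/J$ modulo $2\pi$ for arbitrarily small $t$. By Step 1, every segment $\{x+tE:0<t<t_0\}$ meets every $O_\ell$. This proves (i).

**Step 3: Perimeter.** Let $U$ be an open ball meeting $\mathcal W$. The lines parallel to $E$ through $\mathcal W\cap U$ form a family of positive $(d-1)$-dimensional measure. By Fubini's theorem, $T$ is defined almost everywhere on almost every one of them.

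By Step 2, each such line contains infinitely many intervals in $U$ that lie alternately in $O_\ell$ and in another $O_{\ell'}$. So $\mathbf 1_{\Omega_{y_\ell}}$ has infinite essential variation on almost all of these lines. A function in $BV(U)$ has finite essential variation on almost every line in a given direction (Ambrosio et al., 2000, §3.11). Hence $\Omega_{y_\ell}$ has infinite perimeter in $U$, which proves (ii). The same lines show that $T\notin BV(U)$. ∎
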